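# ON THE EXACT VALUE OF A QUERY STEP IN EQUIVARIANT ACTIVE LEARNING OF HIGH-DIMENSIONAL GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One step of uncertainty sampling can improve on passive learning for a two-class Gaussian mixture in dimension $p$ with $n=\alpha p$ labels. We determine how far this improvement can be taken. We study streaming learners of linear classifiers that start from $\alpha_0p$ random labels with $\alpha_0>1$, discard the points they reject, scan at most $\exp(p^{o(1)})$ points, and are linearly equivariant, as unregularized empirical risk minimization is. Over all selection rules and training methods in this class, the optimal signal-to-noise ratio after $T$ query steps is exactly $1+\alpha^{-1}+\dots+\alpha^{-T}$ times the passive optimum. It is approached by querying the *most* confident points. Within the same class, uncertainty sampling with unlimited steps can beat passive learning if and only if $\alpha>1+1/u$, where $u$ is the oracle signal-to-noise ratio. At large $\alpha$ its label overhead, relative to knowing the covariance, is of order $p\ln\alpha$, and we find the sharp constant.

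**Index Terms**— Active learning, uncertainty sampling, lower bounds, rounds of adaptivity, high-dimensional asymptotics

## 1. INTRODUCTION

An active learner must decide which points to label, how to train on them, and how often to revise its selection rule. High-dimensional asymptotics can predict the outcome of a given set of choices. To learn how much room is left, one also needs bounds that hold for all choices at once.

Our starting point is the work of Mai, Avestimehr, Ortega and Soltanolkotabi [1] on confidence-based sampling from a Gaussian mixture stream. They state equations for the performance after any fixed number of steps. They then optimize one step of uncertainty sampling with square losses, which beats the passive optimum of [2] when $\alpha>1+1/u$. This leaves open what other losses, other query rules and further steps can achieve.

Related work also concerns particular families of procedures. Cui and Lu [3] characterize two-stage empirical risk minimization (ERM). Cui, Mignacco and Mori [4] derive myopic policies for online gradient learning and optimize schedules numerically. Margin-based sampling is known to fail in some high-dimensional settings [5], and easy examples can be better than hard ones [6, 7]. As for general limits, [8] gives a replica prediction for the pool-based perceptron, and [9] shows that two stages suffice to leading order for maximum likelihood estimation with many labels.

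In this article we find the exact optimum for every number of steps, over all equivariant learners that follow the streaming protocol of [1] with a stream of length $\exp(p^{o(1)})$. The selection rule may be any measurable function of the features. To our knowledge, no such optimum was known even for one step. We also bound uncertainty sampling in this class with no restriction on the number of steps. Section 3 states the results, Section 4 discusses them, and Section 5 proves them without using the theorems of [1].

## 2. PROBLEM SETUP

The stream consists of independent pairs
$$y\sim{\rm Unif}\{-1,1\},\qquad x\sim\mathcal N(y\mu,\Sigma),$$
with $\mu,\Sigma$ unknown and $u=\mu^{\sf T}\Sigma^{-1}\mu>0$ fixed. We measure a linear classifier $w$ by
$$\theta(w)=(w^{\sf T}\mu)_+^2\,/\,w^{\sf T}\Sigma w,\qquad \theta(0)=0 .$$
Its error is the Gaussian tail $Q(\sqrt{\theta(w)})$ if $w^{\sf T}\mu>0$, and at least $1/2$ otherwise. Upper bounds on $\theta$ are therefore lower bounds on the error.

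> **Algorithm 1** General Streaming Active Learning
>
> For $i=1,\dots,n$:
> 1. Choose $a_i:\mathbb R^p\to[0,1]$ from the labelled points so far and an independent seed. Take $a_i\equiv1$ for $i\le n_0$.
> 2. Scan the stream, accepting $x$ with probability $a_i(x)$. Label the first accepted point and call it $(x_i,y_i)$. Keep no record of rejected points.
>
> Output $w$, computed from the labelled points and the seed.

The learner has *$T$ steps* if there are deterministic $n_0=N_0<\dots<N_T=n$ such that, for $N_{t-1}<i\le N_t$, the function $a_i$ uses only the first $N_{t-1}$ labelled points. Unless stated otherwise, learners satisfy the following assumptions.

**Assumption 1** (High-dimensional regime). *As $p\to\infty$, $n/p\to\alpha$ and $n_0/p\to\alpha_0\in(1,\alpha]$.*

**Assumption 2** (Stream length). *With probability tending to one, at most $M$ points are scanned, where $\ln M=p^{o(1)}$.*

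**Assumption 3** (Equivariance). *Replacing every labelled $x_j$ by $Gx_j$, with $G$ invertible, changes $a_i(\cdot)$ to $a_i(G^{-1}\cdot)$ and $w$ to $G^{-\sf T}w$.*

The procedure of [1] queries $x$ at step $t$ if $w_{t-1}^{\sf T}x$ lies in a set $\mathcal A$. It obtains $w_t$ by unregularized ERM, with a convex loss $\ell_{tj}(y\,w^{\sf T}x)$ on the points of step $j\le t$. It satisfies Assumption 3 when the minimizers are unique, and Assumption 2 when its acceptance probabilities are at least inverse polynomial.

A value $\theta$ is *attained* by a learner, which may be tuned to $\alpha$ and $u$, if $\theta(w)\ge\theta-o_P(1)$. Two reference values are
$$\theta_{\rm ps}=\frac{(\alpha-1)u^2}{\alpha u+1},\qquad \theta_\infty=\frac{\alpha u^2}{\alpha u+1}=u-\frac1{\alpha+1/u}.$$
The first is the passive optimum of [2]. The second is attained on random labels by $\Sigma^{-1}\sum_iy_ix_i$, which requires knowing $\Sigma$. That rule reaches a value $\theta$ with $(\alpha-D(\theta))p$ labels, where
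$$D(\theta)=\alpha+\frac1u-\frac1{u-\theta}.$$
We call $D(\theta)$ the *label overhead*.

## 3. MAIN RESULTS

### 3.1. Optimal Performance with $T$ Steps

Each step can divide the gap to $\theta_\infty$ by $\alpha$, and no selection rule does better.

**Theorem 1** (Exact Value of $T$ Steps). *Let Assumptions 1–3 hold, fix $T\ge0$, and set*
$$\theta_T=\big(1-\alpha^{-T-1}\big)\theta_\infty=\big(1+\alpha^{-1}+\dots+\alpha^{-T}\big)\theta_{\rm ps}.\tag{1}$$

*(a) Every $T$-step learner satisfies $\theta(w)\le\theta_T+o_P(1)$. With any number of steps, $\theta(w)\le\theta_\infty+o_P(1)$.*

*(b) Every $\theta<\theta_T$ is attained by the $T$-step procedure of [1], with quadratic and linear losses, $\mathcal A=(L,\infty)$ for a large constant $L$, and a stream of length $O(p)$.*

### 3.2. Limits of Uncertainty Sampling

An *uncertainty sampler* is a learner with $a_i(x)=\psi_i(|v_i^{\sf T}x|)$. Here $\psi_i$ is nonincreasing, and $v_i$ is computed from the earlier labelled points and transforms like $w$ in Assumption 3. Both may change after every label, and the training method is arbitrary. Let $\theta_{\rm us}$ be the supremum of the values attained by such learners.

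**Theorem 2** (Uncertainty Sampling with Unlimited Steps). *Let Assumptions 1–3 hold.*

*(a) We have $D(\theta_{\rm us})\ge\min\{\alpha u+1,\,u+2\}/(u+1)$, and $\theta_{\rm us}=\theta_{\rm ps}$ if $\alpha\le1+1/u$. If instead $c=\sqrt{(\alpha-1)u}>1$, then*
$$\theta_{\rm us}\ge\Big(1+\frac{(c-1)^2}{\alpha c^2}\Big)\theta_{\rm ps}>\theta_{\rm ps}.\tag{2}$$

*(b) For fixed $u$, as $\alpha\to\infty$,*
$$D(\theta_{\rm us})=(\kappa(u)+o(1))\ln\alpha,\qquad \kappa(u)=\begin{cases}1,&u\le1,\\ 4u/(1+u)^2,&u>1.\end{cases}$$

The value in (2) is the one-step optimum stated in [1, Corollary 2], provided the coefficient printed there as $a$ is read as $1/\alpha$. With coefficient $\alpha$, that formula would exceed the oracle value $u$ at large budgets. The new content of (a) is the converse: no loss, window or number of steps lowers the threshold $1+1/u$.

## 4. CONSEQUENCES

### 4.1. Choice of Query Rule

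Equation (1) gives $D(\theta_T)=(\alpha u+1)/(\alpha^T+u)$. The overheads at large budgets compare as follows.

| Learner | Overhead as $\alpha\to\infty$ |
|---|---|
| Passive | $u\alpha/(1+u)$ |
| One-step uncertainty sampling, value (2) | $2\sqrt{u\alpha}$ |
| Best uncertainty sampler, unlimited steps | $\kappa(u)\ln\alpha$ |
| Best one-step learner | $u$ |
| Best $T$-step learner, $T\ge1$ | $u\alpha^{1-T}$ |

**Corollary 1** (One Confident Step Beats Uncertainty Sampling). *Under Assumptions 1–3, $\theta_1>\theta_{\rm us}$ if $u\le\sqrt2$, or if $\alpha\le1+1/u$, or if $\alpha$ is large enough given $u$.*

Indeed, $D(\theta_1)<(\alpha u+1)/(u+1)$ always. Also $D(\theta_1)\le1$ for $u\le1$ and $D(\theta_1)<u$ for $u>1$. Since $u\le(u+2)/(u+1)$ for $u\le\sqrt2$, the corollary follows from Theorem 2.

Confident points help through their features. Their average reveals the direction of $\Sigma w$, so each step supplies one matrix-vector product with the unknown covariance. This is useful because the protocol discards rejected points.

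### 4.2. Role of the Assumptions

Without equivariance, the gap still closes at most geometrically in the worst case.

**Proposition 1** (Non-Equivariant Learners). *Let a $T$-step learner satisfy Assumption 1, and Assumption 2 uniformly over all $(\mu,\Sigma)$ with the given $u$. Along some sequence of such parameters,*
$$\theta(w)\le\big(1-(\alpha+1)^{-T-1}\big)\theta_\infty+o_P(1).$$

Some restriction on the stream is necessary for (1).

**Proposition 2** (Exponential Streams). *For every $\epsilon>0$, each $\theta<\theta_\infty$ is attained by a one-step learner that satisfies Assumptions 1 and 3 and scans at most $e^{\epsilon p}$ points with probability tending to one.*

## 5. PROOFS

### 5.1. Preliminaries

By equivariance, take $\Sigma=I$ and $|\mu|^2=u$. Put $\beta=\alpha+1/u$ and $\tau=\alpha-1$. The signs $\approx,\lesssim,\gtrsim$ denote relations up to an additive $o_P(1)$. The letter $\Lambda$ denotes deterministic bounds of size $p^{o(1)}$.

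Replace $a_i$ by $\delta+(1-\delta)a_i$ with $\delta=1/(pM)$. This changes the run with probability $o(1)$. It preserves equivariance, the number of steps and the class of uncertainty samplers.

Let $Z$ have rows $z_i=y_ix_i$, and let $\phi$ be the standard Gaussian density. Given the past and the seed, $(z_i,y_i)$ has density $a_i(yz)\phi(z-\mu)/(2\pi_i)$, where
$$\pi_i=\int\bar a_i(z)\phi(z-\mu)\,dz\ge\delta,\qquad \bar a_i(z)=\tfrac12\big(a_i(z)+a_i(-z)\big).$$
Write $\mathbb E_i$ for integration of $z_i$ under this law, with all other quantities held fixed. The density of $Z$ is at most $\delta^{-n}$ times the passive density. Gaussian concentration of the operator norm therefore gives $\mathbb E\|Z\|_{\rm op}^2\le p\Lambda$.

For a $p\times p$ matrix $F$, define
$$\partial_Ff=\tfrac{d}{d\varepsilon}f\big(Z(I+\varepsilon F)\big)\big|_{\varepsilon=0},$$
with the labels and seed fixed. Write $\partial_{ab}$ when $F=e_ae_b^{\sf T}$. An equivariant vector obeys $\partial_Fv=-Fv$. We need a relaxation of this property.

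A vector $v(Z)$ is *tame* if it is $C^1$ along the orbits $\{ZG\}$ and both $v$ and the linear map $F\mapsto\partial_Fv+Fv$ have Hilbert–Schmidt norm at most $\Lambda$, uniformly in the data. A symmetric matrix $B(Z)$ is tame if the same holds for $B$ and $F\mapsto\partial_FB+FB+BF^{\sf T}$. Tame quantities may depend on $\mu$.

**Lemma 1** (Tame Quantities). *The following are tame:*

*(i) $v/|v|$ for equivariant $v$, with $0/0=0$;*

*(ii) averages of uniformly tame quantities, and $vv^{\sf T}$, $B^2$, $Bv$, $B\mu$ for tame $v,B$;*

*(iii) $C(C+\eta I)^{-1}$ for tame $C\succeq0$ and $\eta=1/\ln p$;*

*(iv) uniformly in $i$, the moments $h_{i,1}=\mathbb E_i(z_i-\mu)$ and $h_{i,2}=\mathbb E_i(z_i-\mu)(z_i-\mu)^{\sf T}-I$.*

*Proof.* For (i), $\hat v=v/|v|$ satisfies $\partial_F\hat v=-F\hat v+(\hat v^{\sf T}F\hat v)\hat v$. Part (ii) follows from the product rule, since $F\mapsto BFv$ and $F\mapsto BFB$ have norms $\|B\|_{\rm HS}|v|$ and $\|B\|_{\rm HS}^2$.

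For (iii), call the matrix $P$ and write $\partial_FC=-FC-CF^{\sf T}+R$. Then $\|P\|_{\rm HS}\le\|C\|_{\rm HS}/\eta$, and
$$\partial_FP+FP+PF^{\sf T}=P(F+F^{\sf T})P+\eta^{-1}(I-P)R(I-P).$$

For (iv), drop the index $i$. Let $h^J=\mathbb E_i{\rm He}^J(z_i-\mu)$, where ${\rm He}^J$ is the Hermite polynomial indexed by $J=(c_1,\dots,c_k)$. Gaussian hypercontractivity [10] states that $\|f\|_m\le(m-1)^{k/2}\|f\|_2$ for polynomials of degree $k$ and $m\ge2$. Hölder's inequality gives $|\mathbb E_if|\le\delta^{-1/m}\|f\|_m$. Taking $m=2+\ln(1/\delta)$ shows by duality that the tensors $(h^J)$ of order $k\le4$ have norm at most $\Lambda$.

By equivariance and a change of variables,
$$\partial_{ab}(\pi h^J)=\int\bar a(z)\,\frac{\partial}{\partial z_b}\big[z_a\,({\rm He}^J\phi)(z-\mu)\big]dz .$$
Apply the Hermite recurrence, and use the case $J=\emptyset$ to differentiate $\pi$. This yields
$$\partial_{ab}h^J=-\sum_j\mathbb 1_{a=c_j}h^{b,J\setminus c_j}-\mu_a(h^{bJ}-h^bh^J)-(h^{abJ}-h^{ab}h^J).$$
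For $k=1,2$, the first term is $-Fh_1$ or $-Fh_2-h_2F^{\sf T}$. The remaining terms form a tensor of norm at most $\Lambda$. ∎

Call a vector *admissible* if it is a combination, with $O_P(1)$ coefficients, of boundedly many tame vectors of norm at most one. If $B$ is tame with $\|B\|_{\rm op}\le1$ and $v$ is admissible, then $Bv$ and $B\mu$ are admissible.

### 5.2. Integration by Parts

We adapt the Stein–Haff integration by parts for Wishart matrices [11] to adaptively selected data. Define
$$\Xi=\sum_i\big[z_i(z_i-\mu)^{\sf T}-\mathbb E_iz_i(z_i-\mu)^{\sf T}\big],\qquad \zeta=\sum_i(z_i-\mathbb E_iz_i).$$

**Lemma 2** (Score Identities). *For admissible $v,v'$,*
$$\frac{v^{\sf T}\Xi v'}p\approx-v\cdot v',\qquad \frac{v^{\sf T}\Xi\mu}p\approx-v\cdot\mu,\qquad \frac{\zeta\cdot v}p\approx\frac{\mu\cdot v}u,\qquad \frac{\zeta\cdot\mu}p\approx0 .$$

*Proof.* Substitute $Z\mapsto Z(I+\varepsilon F)$ in the integral defining $\mathbb Ef$. The factors $a_i(y_iz_i)$ do not change. The Jacobian has logarithmic derivative $n\,{\rm tr}F$, and $\partial_F\ln\pi_i={\rm tr}F-\mathbb E_iz_i^{\sf T}F(z_i-\mu)$. Hence
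$$\mathbb E[f\,\Xi_{ab}]=\mathbb E[\partial_{ab}f].\tag{3}$$
Gaussian tails and $\pi_i\ge\delta$ justify the differentiation whenever $f$ and the $\partial_{ab}f$ are polynomially bounded.

By bilinearity, take $v,v'$ tame. Let $F=vv'^{\sf T}$ and $X=v^{\sf T}\Xi v'+p\,v\cdot v'$. Tameness and Cauchy–Schwarz give
$$\sum_{a,b}\partial_{ab}F_{ab}=-(p+1)\,v\cdot v'+O(\Lambda\sqrt p).$$
Apply (3) to $f=XF_{ab}$ and sum over $a,b$:
$$\mathbb EX^2\le\Lambda\sqrt p\;\mathbb E|X|+\mathbb E|\partial_FX|.$$
We have $\mathbb E_iz_i(z_i-\mu)^{\sf T}=I+h_{i,2}+\mu h_{i,1}^{\sf T}$. So by Lemma 1, $\|\Xi\|_{\rm op}$, $\|\partial_F\Xi\|_{\rm op}$ and $|\partial_FX|$ are at most $\Lambda(p+\|Z\|_{\rm op}^2)$. Thus $\mathbb EX^2\le p\Lambda$, which proves the first identity.

The fields $v\mu^{\sf T}$ and $\mu v^{\sf T}$ have divergences $-p\,v\cdot\mu+O(\Lambda\sqrt p)$ and $O(\Lambda\sqrt p)$. The same argument gives the second identity and $\mu^{\sf T}\Xi v/p\approx0$. The fourth holds because $\zeta\cdot\mu$ is a martingale with variance at most $p\Lambda$. The third then follows from $\Xi-\Xi^{\sf T}=\mu\zeta^{\sf T}-\zeta\mu^{\sf T}$. ∎

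Next we isolate the directions affected by selection. With $\eta=1/\ln p$, set
$$C=\frac1n\sum_i\big(h_{i,1}h_{i,1}^{\sf T}+h_{i,2}^2\big),\qquad P=C(C+\eta I)^{-1},\qquad \bar P=I-P.$$
The matrix $P$ is tame, and $\bar PC\bar P\preceq\eta I$. By Cauchy–Schwarz, any $b=\bar Pb_0$ with $|b_0|=O_P(1)$ satisfies
$$\frac1p\sum_i\mathbb E_i(z_i-\mu)\cdot b\approx0,\qquad \Big|\frac1p\sum_i\mathbb E_iz_i(z_i-\mu)^{\sf T}b-\alpha b\Big|\approx0.\tag{4}$$

Let $w_{\rm ls}$ minimize $|\mathbf 1-Zw|^2$. Since $\alpha_0>1$, the least singular value of the initial block of $Z$ is of order $\sqrt p$ [12]. As $|Zw_{\rm ls}|^2\le n$, the vector $w_{\rm ls}$ is admissible. Define
$$r=\frac1u+\frac{|\mathbf 1-Zw_{\rm ls}|^2}p,\qquad \mathcal J(b)=\frac{(1-\mu\cdot b)^2}u-|b|^2+\frac1p\sum_i\mathbb E_i(1-b\cdot z_i)^2 .$$

**Lemma 3** (Variational Bound).

*(i) $r\lesssim\mathcal J(b)$ for admissible $b$, and $r\approx\mathcal J(w_{\rm ls})$.*

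*(ii) The admissible vector $\nu=P\mu+(\tau/r)\bar Pw_{\rm ls}$ satisfies $(\mu-\nu)\cdot v\approx0$ for every admissible $v$. Moreover $q:=|\nu|^2\approx u-1/r$ and $\theta(w)\lesssim q$.*

*Proof.* We have
$$|\mathbf 1-Zb|^2-\sum_i\mathbb E_i(1-b\cdot z_i)^2=b^{\sf T}\Xi b+(\mu\cdot b-2)\,\zeta\cdot b.$$
Lemma 2 turns this into $1/u+|\mathbf 1-Zb|^2/p\approx\mathcal J(b)$, which gives (i).

For (ii), the normal equations read
$$\sum_i(w_{\rm ls}\cdot z_i)(z_i-\mu)=\sum_i(z_i-\mu)+p(r-1/u)\mu .$$
Take the inner product with $b/p$, where $b=\bar Pb_0$ and $b_0$ is admissible or equal to $\mu$. By (4) and Lemma 2,
$$\tau\,w_{\rm ls}\cdot b\approx\zeta\cdot b/p+(r-1/u)\,\mu\cdot b .$$
For admissible $b_0$ we have $\zeta\cdot b/p\approx\mu\cdot b/u$. For $b_0=\mu$ we have $\zeta\cdot b/p\approx-\mu^{\sf T}P\mu/u=\mu\cdot b/u-1$.

Since $\mu-\nu=\bar P(\mu-\tau w_{\rm ls}/r)$, the two cases give $(\mu-\nu)\cdot b_0\approx0$ and $(\mu-\nu)\cdot\mu\approx1/r$. Taking $b_0=\nu$ gives the value of $q$. Taking $b_0=w/|w|$ gives $\theta(w)\lesssim q$. ∎

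### 5.3. Proof of Theorem 1

**Part (a).** Since $r\le1/u+n/p$, we have $q\lesssim\theta_\infty$ for any number of steps. We prove $q\lesssim\theta_T$ by induction on $T$, with $\theta_{-1}=0$.

We first claim that $\mu^{\sf T}P\mu\lesssim\theta_{T-1}$. For $T=0$ this holds because $P=0$. Otherwise $P$ depends only on the first $N_{T-1}$ labelled points. So $P\mu$ is admissible for the $(T-1)$-step learner stopped there.

Pass to a subsequence along which $N_{T-1}/p$ converges, and let $\nu'$ be the vector of Lemma 3 for the stopped learner. Then
$$\mu^{\sf T}P\mu\approx\nu'\cdot P\mu\le|\nu'|\,(\mu^{\sf T}P\mu)^{1/2}.$$
The claim follows from the induction hypothesis, because $\theta_{T-1}$ increases with the budget.

Now let $\Delta=\nu^{\sf T}\bar P\nu$. Lemma 3(ii) gives $\nu^{\sf T}P\nu\approx\mu^{\sf T}P\mu$, so $\Delta\gtrsim q-\theta_{T-1}$. Also $\mu\cdot\bar P\nu\approx\Delta$ and $|\bar P\nu|^2\le\Delta$. Use $b=\lambda\bar P\nu$ in Lemma 3(i) and evaluate the expectations by (4):
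$$r\lesssim\beta(1-\lambda\Delta)^2+\tau\lambda^2\Delta .$$
The choice $\lambda=\beta/(\tau+\beta\Delta)$ yields
$$u-q\approx\frac1r\gtrsim\frac1\beta+\frac{q-\theta_{T-1}}\tau .$$
Since $\theta_\infty=u-1/\beta$, this rearranges to $\theta_\infty-q\gtrsim(\theta_\infty-\theta_{T-1})/\alpha$, that is, $q\lesssim\theta_T$.

**Part (b).** Take $\alpha_0$ close to $\alpha$, or equal to it if $T=0$, and divide the remaining labels equally among the steps. Put $\gamma=1/\alpha_0$ and $k=T+1$. Let $\bar z$ and $S$ be the mean and second-moment matrix of the initial $z_i$.

The matrix $W=S-\bar z\bar z^{\sf T}$ is rotation invariant and independent of $\bar z$. Its spectral law converges to the Marchenko–Pastur law with ratio $\gamma$, and its extreme eigenvalues converge to $(1\pm\sqrt\gamma)^2$ [12]. Also $|\bar z|^2\approx u+\gamma$ and $\mu\cdot\bar z\approx u$.

We use a Chebyshev-type polynomial, as in the analysis of conjugate gradients on Wishart matrices [13]. For $\xi=1+\gamma-2\sqrt\gamma\cos\varphi$, define
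$$R(\xi)=\gamma^{k/2}\,\frac{\sin((k+1)\varphi)-\sqrt\gamma\sin(k\varphi)}{\sin\varphi}.$$
It has degree $k$, and setting $e^{\mathrm i\varphi}=\gamma^{-1/2}$ shows that $R(0)=1$.

If $\lambda$ has the Marchenko–Pastur law, then $\xi=(1-\gamma)^2/\lambda$ has law $\frac2\pi(1-\gamma)\xi^{-2}\sin^2\varphi\,d\varphi$ on $[0,\pi]$. Moreover,
$$\frac{R(\xi)\sin\varphi}{\xi}=\gamma^{k/2}\sum_{j\ge0}\gamma^{j/2}\sin((k+1+j)\varphi).$$
Parseval's identity gives $\mathbb ER(\xi)^2=\gamma^k$. Hence $v^*=\bar z-R((1-\gamma)^2W^{-1})\bar z$ satisfies $|v^*-\bar z|^2\approx\gamma^k|\bar z|^2$. Its angle with $\bar z$ is thus acute, with squared sine $\lesssim\gamma^k$.

Given $\bar z$, the component of $v^*$ orthogonal to $\bar z$ has a uniform direction. So $\mu\cdot v^*\approx\frac u{u+\gamma}\bar z\cdot v^*$, and
$$\theta(v^*)\gtrsim(1-\gamma^k)\frac{u^2}{u+\gamma}.$$
The right side tends to $\theta_T$ as $\alpha_0\to\alpha$. It remains to produce $v^*$ by the procedure of [1].

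Let $b_0=S^{-1}\bar z$ and $b_t=S^{-1}b_{t-1}/|b_{t-1}|^2$. The identity $W^{-1}=S^{-1}+S^{-1}\bar z\bar z^{\sf T}W^{-1}$ relates $(W^{-j}\bar z)_{1\le j\le k}$ to $(S^{-j}\bar z)_{1\le j\le k}$ by a triangular matrix with a deterministic invertible limit. Therefore $|v^*-\sum_{t=0}^Tc_tb_t|\approx0$ for some constants $c_t$. As above, $\mu\cdot b_t\approx\frac u{u+\gamma}\bar z\cdot b_t$, which is positive and bounded away from zero.

With $\mathcal A=(L,\infty)$, step $t$ draws $z\sim\mathcal N(\mu,I)$ conditioned on $|w_{t-1}\cdot z|>L$. Let $\bar z_t$ be the mean of its $n_t$ points. Suppose $|w_{t-1}|$ and $\mu\cdot w_{t-1}$ stay in a compact subset of $(0,\infty)$. Then the positive tail dominates, while the component of $\bar z_t$ orthogonal to $w_{t-1}$ stays bounded. Hence
$$\bar z_t/L-w_{t-1}/|w_{t-1}|^2\to0$$
in probability, as $p\to\infty$ and then $L\to\infty$.

Choose the following losses, with all others zero:

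- $\ell_{00}(s)=(1-s)^2$.
- For $0<t<T$: $\ell_{t0}(s)=s^2$ and $\ell_{tt}(s)=-2n_0s/(Ln_t)$.
- If $T\ge1$: $\ell_{T0}(s)=(c_0-s)^2$ and $\ell_{Tt}(s)=-2c_tn_0s/(Ln_t)$ for $1\le t\le T$.

Then $w_0=b_0$, which settles $T=0$. For $0<t<T$ we get $w_t=S^{-1}\bar z_t/L$, which approaches $b_t$ by induction. Finally $w_T=S^{-1}(c_0\bar z+\sum_{t\ge1}c_t\bar z_t/L)$ approaches $v^*$. For fixed $L$ the acceptance probabilities are bounded below, so $O(p)$ points are scanned. ∎

### 5.4. Proof of Theorem 2: Lower Bounds on the Overhead

Normalize each nonzero $v_i$ to unit length, and take $v_i=0$ for $i\le n_0$. Put
$$m_i=\nu\cdot v_i,\qquad d_i=q-m_i^2\in[0,q],\qquad g(d)=\lambda d\,(2-\lambda-\lambda d).$$
We first show that, for bounded and possibly random $\lambda$,
$$r\lesssim\frac{(1-\lambda q)^2}u-\lambda^2q+\alpha-\frac1p\sum_i\min\{g(d_i),g(q)\}.\tag{5}$$

Apply Lemma 3(i) to $b=\lambda\nu$. The matrix $B=\frac1n\sum_iv_iv_i^{\sf T}$ is tame, so $(\mu-\nu)^{\sf T}B(\mu-\nu)\approx0$. Thus $\mu\cdot v_i\approx m_i$ in mean square over $i$. Also $\mu\cdot\nu\approx q$.

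Reweighting $s\sim\mathcal N(m,1)$ by a nonincreasing function of $|s|$ cannot increase its absolute moments. The derivatives in $m$ of its first two moments are covariances, so they are locally bounded, uniformly in $\psi_i$. We may therefore compute $\frac1p\sum_i\mathbb E_i(1-\lambda\nu\cdot z_i)^2$ with $\mu$ replaced by $\nu$, at a cost $o_P(1)$.

After this replacement, $\nu\cdot z_i=U+U'$ with independent terms. Here $U'\sim\mathcal N(d_i,d_i)$, and $U$ is $\mathcal N(m_i^2,m_i^2)$ reweighted by a nonincreasing function of $|U|$. The law of $U$ is $e^U$ times a symmetric measure, so $\mathbb EU=\mathbb E[|U|\tanh|U|]$.

Both $s\tanh s$ and $s/\tanh s$ increase on $(0,\infty)$. Apply Chebyshev's association inequality to the first function, and then to the second under the weight $s\tanh s$. This gives
$$0\le\mathbb EU\le m_i^2,\qquad \mathbb EU^2\le(1+m_i^2)\,\mathbb EU .$$
Consequently
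$$1-\mathbb E\big(1-\lambda(U+U')\big)^2\ge g(d_i)+\big[2\lambda-\lambda^2(1+m_i^2+2d_i)\big]\mathbb EU .$$
The right side is affine in $\mathbb EU$. It equals $g(d_i)$ at $\mathbb EU=0$ and $g(q)$ at $\mathbb EU=m_i^2$. This proves (5).

By Lemma 3(ii), it suffices to bound $D(q)\approx\beta-r$ from below.

**Part (a).** Concavity gives $g(d_i)\ge\min\{0,g(q)\}$, and $d_i=q$ for the $n_0>p$ initial points. So (5) implies
$$r\lesssim\beta(1-\lambda q)^2+\tau\lambda^2q+\tau\,g(q)_+ .$$
There are four cases.

- If $q\ge1$, take $\lambda=1/q$. Then $r\lesssim\tau$, so $D(q)\gtrsim1+1/u$.
- If $\frac u{u+2}\le q<1$, take $\lambda=\frac2{1+q}$. Then $g(q)=0$ and $r\lesssim\tau+(1+\frac1u)(\frac{1-q}{1+q})^2$. Since $\frac{1-q}{1+q}\le\frac1{u+1}$, we get $D(q)\gtrsim\frac{u+2}{u+1}$.
- If $q<\frac u{u+2}$ and $\tau u\ge1$, then $D(q)\ge\frac{u+2}{u+1}$ by the definition of $D$.
- If $q<\frac u{u+2}$ and $\tau u<1$, take $\lambda=\beta/(\tau+\beta q)$. Here $\beta(1-q)\ge2\tau$, so $g(q)\le0$. We get $u-q\gtrsim1/\beta+q/\tau$, that is, $q\lesssim\theta_{\rm ps}$.

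Since $D(\theta_{\rm ps})=(\alpha u+1)/(u+1)$, the bound in (a) follows. Passive learning attains $\theta_{\rm ps}$, so $\theta_{\rm us}=\theta_{\rm ps}$ for $\alpha\le1+1/u$.

**Part (b).** Let $\lambda_*=\min\{1,2/(1+u)\}$, so that $\kappa(u)=\lambda_*(2-\lambda_*)$. Fix $0<\lambda<\lambda_*$. Then $g>0$ on $(0,u]$.

We may assume $r\ge\alpha/2$, since otherwise $D(q)\gtrsim\alpha/2$. Then $q\gtrsim u-2/\alpha$, and for large $\alpha$ we have $g(q)\gtrsim g_0$ for a constant $g_0>0$.

For an integer $j\le\alpha$, apply Lemma 3 and the argument with $B$ to the learner stopped after $jp$ labels. For $i\le jp$ this gives $m_i^2\le u-1/(j+1/u)$, up to errors whose average is $o_P(1)$. If $j\le\alpha_0$, the same bound is trivial. Up to such errors,
$$d_i\ge d^{(j)}:=\Big(\frac1{j+1/u}-\frac2\alpha\Big)_+ .$$
Use this for $(j-1)p<i\le jp$. By (5), the concavity of $g$ and $|1-\lambda q|\lesssim1$,
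$$D(q)\gtrsim\sum_{j\le\alpha}\min\{g(d^{(j)}),g_0\}=\lambda(2-\lambda)\ln\alpha-O(1).$$
Letting $\lambda\uparrow\lambda_*$ proves the lower bound in (b).

### 5.5. Proof of Theorem 2: Constructions

Fix $1<s_0<\dots<s_K=\alpha$ and begin with $s_0p$ random labels. At time $s_jp$, let $V_j$ be the span of the least-squares classifiers at times $s_0p,\dots,s_jp$. Let $\nu_j$ be the projection of $\mu$ on $V_j$.

Draw $\lceil\sqrt p\rceil$ fresh random labels. Let $\hat\nu_j\in V_j$ maximize twice their sample mean of $v\cdot z$ minus their sample variance of $v\cdot z$. This vector is equivariant, and $|\hat\nu_j-\nu_j|\approx0$ because $\dim V_j\le K+1$. Then query points with $|\hat\nu_j\cdot x|<1/p$ until time $s_{j+1}p$. The output is $\hat\nu_K$. The $o(p)$ auxiliary labels are taken from the budget.

Put $q_j=|\nu_j|^2$ and $r_j=1/(u-q_j)$, and let $\Pi_l$ project orthogonally to $\nu_l$. At time $s_jp$ the range of $C$ lies in $V_j$. So the vector $\nu$ of Lemma 3 lies in $V_j$, and $|\mu-\nu_j|^2\le|\mu-\nu|^2\approx1/r$. Using $r\approx\mathcal J(w_{\rm ls})$, we obtain
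$$r_j\gtrsim\min_{b\in V_j}\Big\{\big(s_0+\tfrac1u\big)(1-\nu_j\cdot b)^2+(s_0-1)|b|^2+\sum_{l<j}(s_{l+1}-s_l)H_l\Big\},\tag{6}$$
where $H_l=(1-\nu_j\cdot\Pi_lb)^2+|\Pi_lb|^2$.

For $j=0$, (6) and Theorem 1(a) give $r_0\approx(s_0+1/u)/(1+u)$. Hence every $q_l\ge q_0$ is bounded away from zero, which justifies replacing $\hat\nu_l$ by $\nu_l$ in (6). The windows have probability of order $1/p$, so $M=p^3$ suffices and the $\delta$-modification has a negligible effect on $H_l$.

**Proof of (2).** Take $K=1$ and minimize (6) over $b=\lambda\nu_0+\lambda'(\nu_1-\nu_0)$. Other components of $b$ only increase the objective. The result is
$$u-q_1\lesssim\frac1{r_0+\alpha-s_0}+\frac{q_1-q_0}\tau,\qquad\text{so}\qquad \alpha(u-q_1)\lesssim\frac\tau{\beta-ur_0}+\frac1{r_0}.$$
For $c>1$ we can choose $s_0\in(1,\alpha)$ with $r_0\approx\beta/(u+c)$. Then $q_1\gtrsim u-(u+c)^2/(\alpha u\beta)$, which equals the value in (2).

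**Upper bound in (b).** Let
$$A=\frac{(u-1)_+}{u(u+1)}\ln\alpha .$$
Take unit steps, with $s_0\in[A+2,A+3)$ chosen so that $K=\alpha-s_0$ is an integer. We let $p\to\infty$ first and omit the $o_P(1)$ terms. Below, $o(\cdot)$ and $O(\cdot)$ refer to $\alpha\to\infty$.

Every expression $(1-\nu_j\cdot v)^2+|v|^2$ is at least $1/(1+u)$, so (6) gives $r_j\ge(j+1)/(1+u)$. Since $\Pi_l\nu_j=\nu_j-\nu_l$, we also have
$$H_l\ge1-(q_j-q_l)+|\Pi_l(b-\nu_j)|^2\ge1-\frac1{r_l}+|\Pi_l(b-\nu_j)|^2.\tag{7}$$
Thus $r_j\ge j-O(\ln\alpha)$, while Theorem 1(a) gives $r_j\le s_j+1/u$. It follows that
$$r_j=j+O(\ln\alpha),\qquad \sum_{l<K}\frac1{r_l}=(1+o(1))\ln\alpha .$$

For a unit vector $e$, let $\Gamma=\sum_{l<K}|\Pi_le|^2=\sum_{l<K}\sin^2\angle(e,\nu_l)$. Some $k\in[K/2,K)$ has $\sin^2\angle(e,\nu_k)\le3\Gamma/K$. For $\ln^2\alpha\le l\le K/\ln\alpha$,
$$\sin^2\angle(\nu_l,\nu_k)=1-\frac{q_l}{q_k}\ge\frac{1-o(1)}{ul}.$$
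Sum over this range of $l$, using the triangle inequality for sines and Minkowski's inequality:
$$\sqrt{(1-o(1))\ln\alpha/u}\le\sqrt\Gamma+\sqrt{3\Gamma/\ln\alpha}.$$
Hence $\sum_{l<K}\Pi_l\succeq(1-o(1))u^{-1}(\ln\alpha)I$. Now (6) and (7) give
$$r_K\ge K-(1+o(1))\ln\alpha+\min_b\Big\{A\big[(1-\nu_K\cdot b)^2+|b|^2\big]+(1-o(1))\frac{\ln\alpha}u|b-\nu_K|^2\Big\}.$$
The minimizer has the form $b=\lambda\nu_K$. Since $q_K\to u$, our choice of $A$ places it at $\lambda=\lambda_*+o(1)$. The minimum is $A+(1-\lambda_*)^2\ln\alpha+o(\ln\alpha)$. As $K=\alpha-A-O(1)$, we conclude that
$$D(q_K)=\beta-r_K\le(\kappa(u)+o(1))\ln\alpha.\qquad∎$$

### 5.6. Proofs of the Propositions

**Proposition 1.** Let $Z'$ be an independent $p\times p$ standard Gaussian matrix. Feed the learner the points $Z'^{-\sf T}x$, which given $Z'$ follow a mixture with the same $u$. Map its output $w'$ back to $Z'^{-1}w'$. The resulting rule is equivariant under $(Z,Z')\mapsto(ZG,Z'G)$.

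Sections 5.1 and 5.2 apply to this joint action after adding $Z'^{\sf T}Z'-pI$ to $\Xi$ and $|Z'w|^2$ to the least-squares objective. Lemma 2 is unchanged. The extra rows cancel the term $-|b|^2$ in $\mathcal J$ and replace $\tau$ by $\alpha$ in Lemma 3(ii). The induction of Section 5.3 then has the factor $\alpha+1$ in place of $\alpha$. This proves the bound for random $Z'$, and hence for some sequence of its values. ∎

**Proposition 2.** Take $\alpha_0<\alpha$ close enough to $\alpha$ that $\theta(\bar z)\approx u^2/(u+1/\alpha_0)>\theta$. With high probability, the spectrum of $S$ lies in a fixed compact interval $\mathcal I\subset(0,\infty)$.

For any $\sigma_0>0$, the functions $1/(\lambda+\sigma)$ with $0<\sigma<\sigma_0$ span a dense subspace of $C(\mathcal I)$. Indeed, a measure annihilating them has a Stieltjes transform that vanishes on an interval, so the measure is zero. Choose a finite sum $\sum_jc_j/(\lambda+\sigma_j)$ uniformly close to one on $\mathcal I$.

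Split the single step into equal groups, where group $j$ uses
$$a(x)=\exp\big(-\tfrac12\sigma_j(x-L\bar z)^{\sf T}S^{-1}(x-L\bar z)\big).$$
Given its label, an accepted point is Gaussian with covariance at most $I$. Its mean is within $\sqrt u$ of $L\sigma_j(S+\sigma_jI)^{-1}\bar z$. The group average $\bar x_j$ therefore satisfies
$$S^{-1}(\bar z-\bar x_j/L)=(S+\sigma_jI)^{-1}\bar z+O(1/L)$$
with high probability. For large $L$, the equivariant output $\sum_jc_jS^{-1}(\bar z-\bar x_j/L)$ is close enough to $\bar z$ to attain $\theta$. By Jensen's inequality, the acceptance probabilities are at least $e^{-O(\sigma_0p)}$. Choosing $\sigma_0$ small at the outset gives the required stream length. ∎

## 6. CONCLUSION

Under Assumptions 1–3, the most that active selection can recover is the performance lost by not knowing the covariance. With $T$ steps the optimal remaining gap is $\alpha^{-T}$ times the passive gap, and querying confident points approaches this optimum. Uncertainty sampling keeps the threshold found in [1] and a logarithmic label overhead, however often it is retrained.

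Three questions remain open: the exact value of $\theta_{\rm us}$ at finite $\alpha>1+1/u$, the exact worst-case value without equivariance, and the value of a step for stream lengths between $\exp(p^{o(1)})$ and $e^{\epsilon p}$. Learners that train on rejected points are outside our model.
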